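# The smallest cell size for a topologically correct s-shape: a factorial threshold for uniform samples from smooth regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The s-shape estimates a region by the union of the grid cells that contain sample points. We determine how small the cells can be before the estimate acquires false topology. Let $n$ points be drawn uniformly from a compact region with $C^2$ boundary in a fixed dimension $d\ge2$. Let the cell side tend to zero while the mean count $\Lambda$ of an interior cell tends to infinity. Recovery of the homotopy type then has a sharp threshold at $\Lambda=(d-1)\,(d-1)!\,\log n$, whatever the region. For $d\ge3$, under a generic curvature condition, we also find the critical window and a Poisson law for the false holes. Smoothing by dilations and erosions with the $3\times\cdots\times3$ cube does not remove the factorial. Every fixed composition of these fails when $\Lambda\le (d-1)!\,C^{-d}\log n$, where $C$ does not depend on $d$. In contrast, $\Lambda\ge150\,d\log n$ suffices if cells are selected by their counts.

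*Keywords:* Set estimation; s-Shape; Homotopy type; Sharp threshold; Mathematical morphology; Lower bound

## 1. Introduction

A set estimator that is used to display a region should show its components, holes and handles correctly. Ray Chaudhuri et al. [1], extending the planar construction of [2], proposed the *s-shape* as a fast estimator for such displays. It is the union of the occupied cells of a cubic grid. They take the cell side to be $n^{-\delta}V_n^{1/d}$, where $V_n$ is the volume of the bounding box of the sample. For $0<\delta<1/d$ they obtain consistency in volume with error $O(n^{-\delta})$. They also observe that false holes appear as the cells shrink, and they recommend smoothing by a morphological closing, or by a closing followed by an opening (the *clopen* transform). It remains to ask how far the cells can be shrunk, and how much the smoothing helps.

Let $\Lambda$ be the mean number of points in an interior cell. All interior cells are occupied once $\Lambda$ exceeds about $\log n$, so one might expect this to be the threshold. For $d\ge3$ it is not. Consider a place where the boundary is perpendicular to a main diagonal of the grid. A cell there may have only a fraction $1/d!$ of its volume in the region, although all of its $2d$ facet neighbours meet the region. If that cell is empty and the neighbours are occupied, it is a hole.

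We show that this obstruction determines the threshold. Put
$$\theta=1-1/d,\qquad c_d=\theta\,d!=(d-1)\,(d-1)!.$$
For $d=2,3,4,5,6$ the values of $c_d$ are $1,4,18,96,600$. For uniform samples from a region with $C^2$ boundary, with cell side tending to zero and $\Lambda\to\infty$, we prove the following.

- The s-shape recovers the homotopy type above $\Lambda=c_d\log n$, and it has unboundedly many holes below (Theorem 2). For $d\ge3$ and generic curvature, the transition has an explicit limit law (Theorem 3).
- A composition of cubic dilations and erosions reduces the critical cell side by at most a factor independent of $d$ (Theorem 4). This includes both smoothers of [1]. A closing fills the holes just described, so the proof needs a new obstruction, which we build from a binary tree on the $d$ coordinates.
- Discarding the cells whose count is below half the largest count reduces the required $\Lambda$ to at most $150\,d\log n$ (Theorem 6).

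### 1.1. Topological consistency and existing results

Throughout, $d\ge2$ is fixed, and $\alpha\subset\mathbb R^d$ is a nonempty compact $d$-dimensional submanifold with $C^2$ boundary. It need not be connected. The points $x_1,\dots,x_n$ are independent and uniform on $\alpha$, and $\lambda$ denotes volume. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition 1.** An estimator of $\alpha$ is *topologically consistent* if it is homotopy equivalent to $\alpha$ with high probability.

For unions of balls, sufficient sample sizes were given by Niyogi et al. [3], and by Wang and Wang [4] for manifolds with boundary. Bobrowski [5] found sharp thresholds and Poisson limits in the absence of a boundary. The closest earlier result is that of de Kergorlay et al. [6].

**Theorem 1** ([6]). *Consider the Čech complex of a Poisson process of intensity $n$ on a compact Riemannian $d$-manifold of unit volume with smooth nonempty boundary. For $1\le k\le d-1$, the upper and lower thresholds for recovering the $k$th homology, expressed as the mean number of points in a ball, are both $2\theta\log n+O(\log\log n)$.*

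Thus the boundary already decides the threshold for balls. For grid cells, we find that the factor $2$ becomes $d!$.

Digital sampling theorems such as [7,8] concern deterministic digitizations of a set, and Dowling and Lundberg [9] study the distribution of component types in random cubical complexes. We know of no earlier sharp topological threshold for the occupied cells of a sample from a smooth region, nor of a factorial lower bound for their smoothed versions.

Several of our tools are borrowed. Collapsing a cubical complex one vertex at a time is standard in discrete Morse theory [10]. The link between Boolean functions and Euler characteristics is familiar from the study of evasiveness [11]. Mayer–Vietoris arguments are used to localize random Betti numbers in [12]. Thresholded histograms are standard estimators of density level sets [13].

### 1.2. Organization of the paper

Section 2 defines the estimators and proves two lemmas, one for upper bounds and one for lower bounds. Section 3 treats the threshold, the critical window, the smoothed estimators and the error rate. Section 4 considers cell counts, and Section 5 discusses what remains open. Each lemma and theorem below is stated at the end of the argument that proves it.

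## 2. The estimators and their local geometry

Let $W_n$ and $W$ be the smallest axis-parallel boxes containing the sample and $\alpha$, respectively. Take an axis-parallel grid of closed cubic cells with side $s=s_n$. Its side and position may be arbitrary measurable functions of $W_n$, as they are for the basic estimator of [1]. We always assume
$$s\to0,\qquad \Lambda:=ns^d/\lambda(\alpha)\to\infty. \tag{1}$$
When $s$ is random, hypotheses on it are understood in probability.

**Definition 2.** The *s-shape* $H$ is the union of the occupied cells. A *filter* $\psi$ is a fixed sequence of $L\ge0$ dilations and erosions by $\{-1,0,1\}^d$, applied to the set of occupied cells. The union of the resulting cells is denoted by $H^\psi$. Let $\sigma_j$ be the number of dilations minus the number of erosions among the first $j$ steps. The *width* of $\psi$ is
$$w=1+2\Big(\max_{0\le j\le L}\sigma_j-\min_{0\le j\le L}\sigma_j\Big).$$

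The closing has width $3$ and the clopen transform has width $5$.

In *cell units*, a chosen grid vertex is the origin, the side is $1$, and $z\in\mathbb Z^d$ labels the cell $z+[0,1]^d$. The union of the cells labelled by $Z\subset\mathbb Z^d$ is written $[Z]$. The coordinate vectors are $\mathbf e_i$, and we put $\mathbf e_I=\sum_{i\in I}\mathbf e_i$ and $\mathbf 1=(1,\dots,1)$. For a union $Q$ of cells, let $v(Q)=\lambda(Q\cap\alpha)/s^d$. Implied constants never depend on $n$ or on the position of the grid.

Let $\rho$ be the signed distance to $\partial\alpha$, negative inside. Fix $r>0$ such that $\{|\rho|\le2r\}$ lies in a tubular neighbourhood of $\partial\alpha$ on which $\rho$ is $C^2$. For $|\rho(x)|\le r$ and bounded $y$,
$$\rho(x+sy)/s=\rho(x)/s+\nabla\rho(x)\cdot y+O(s). \tag{2}$$
Hence, in cell units, $\alpha$ locally lies between two parallel half-spaces whose boundaries are $O(s)$ apart.

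### 2.1. Distribution of the cell counts

Condition on the at most $2d$ points that determine $W_n$. The grid is then fixed, and the other points are independent and uniform on $\alpha\cap W_n$.

The expectation of $\lambda(\alpha\setminus W_n)/\lambda(\alpha)$ is at most $2d/(n+1)$. We may therefore assume that this ratio is at most $\sqrt{\log n}/n$, which also gives $W_n\to W$. The number of remaining points in a union $Q$ of boundedly many cells is then binomial with mean
$$\Lambda v(Q)+O(\sqrt{\log n}). \tag{3}$$
If $Q$ lies in the interior of $W_n$, it contains none of the conditioned points, and the mean is $\Lambda v(Q)(1+O(s))$. All probabilities below are conditional ones. The estimates are uniform, so the conclusions also hold unconditionally.

By (1), there are $O(n)$ cells meeting $\alpha$, and $O(s^{1-d})=O(n^\theta)$ cells within distance $O(s)$ of $\partial\alpha$. The latter have total probability $O(s)$. The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ [14]. Thus, for events involving only these cells, we may take the counts to be independent Poisson variables, at a cost $o(1)$ in probability. We call this the *Poisson model*.

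### 2.2. A criterion for the correct homotopy type

Order the grid vertices by their values of $\rho$, breaking ties arbitrarily. The *top* of a grid face of any dimension is its last vertex. Let $K$ be a finite union of closed grid faces.

**Definition 3.** A vertex $p$ with $|\rho(p)|\le r$ is *regular* for $K$ if some $\mathbf e\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ has both of the following properties.

- On all cells containing $p$, we have $\mathbf e\cdot\nabla\rho>0$.
- For every face $F\subset K$ with top $p$ and no edge parallel to $\mathbf e$, the face $F+[-s,0]\mathbf e$ lies in $K$.

At a regular vertex, the correspondence
$$F\longleftrightarrow F+[-s,0]\mathbf e \tag{4}$$
arranges all faces of $K$ with top $p$ in pairs. Once the faces with later tops have been removed, these pairs can be removed by elementary collapses, in order of decreasing dimension.

Let $\mathbf e(p)$ be a signed coordinate vector maximizing $\mathbf e\cdot\nabla\rho(p)$. The maximum is at least $1/\sqrt d$, so $\mathbf e(p)$ has the first property when $s$ is small.

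Suppose that $\{\rho\le-r/2\}\subset K\subset\{\rho\le r\}$ and that all vertices with $|\rho|\le r$ are regular. Let $K_t$ be the union of all grid faces whose vertices all satisfy $\rho\le t$. For small $s$,
$$K_{-r}\subset\{\rho\le-3r/4\}\subset K_{-r/2}\subset\alpha .$$
By (4), $K$ collapses to $K_{-r}$. So does $K_{-r/2}$, using $\mathbf e(p)$ at each vertex. Sliding along normals deforms $\alpha$ onto $\{\rho\le-3r/4\}$.

Both composites of two consecutive inclusions in the display are therefore homotopy equivalences. The middle inclusion then has a left and a right homotopy inverse, so all three inclusions are homotopy equivalences. This proves the first lemma.

**Lemma 1.** *Let $s$ be small and $\{\rho\le-r/2\}\subset K\subset\{\rho\le r\}$. If every vertex with $|\rho|\le r$ is regular for $K$, then $K$ is homotopy equivalent to $\alpha$.*

Call a set of cells *inward closed at range $R$* if it has the following property. Whenever $|\rho(p)|\le r$ and a cell $Q$ of the set is within sup-norm distance $Rs$ of the vertex $p$, the cell $Q-s\mathbf e(p)$ also belongs to the set.

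Range $0$ implies that all these vertices are regular. Dilation and erosion are increasing and commute with translations. Each therefore turns a set that is inward closed at range $R\ge1$ into one that is inward closed at range $R-1$.

### 2.3. Patterns that occur along the boundary

Fix a unit vector $\nu_0$ with positive coordinates, a real number $t_0$, and $\eta>0$. We claim that, for some $c>0$, at least $cs^{1-d}$ grid vertices $x$ in a fixed compact subset of the interior of $W$ satisfy
$$|\nabla\rho(x)-\nu_0|<\eta,\qquad |\rho(x)/s-t_0|<\eta. \tag{5}$$

Choose a rational direction close to $\nu_0$ and a nonzero $k\in\mathbb Z^d$ orthogonal to it. Tilting that direction slightly towards $k$ gives a unit vector $\nu_1$ with positive coordinates such that $|\nu_1-\nu_0|<\eta$ and $0<k\cdot\nu_1<\eta$. A point of $\alpha$ maximizing $\nu_1\cdot x$ has outer normal $\nu_1$. It is interior to $W$, because the normals at points of $\alpha\cap\partial W$ are signed coordinate vectors.

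Around this point take a short, thin cylinder with axis parallel to $k$. We can arrange that $\nabla\rho$ satisfies the same two inequalities as $\nu_1$ throughout the cylinder, and that $\rho$ is negative on one end and positive on the other. At least $cs^{1-d}$ lines parallel to $k$ through grid vertices cross the cylinder. Along each of them, steps of $sk$ carry $\rho/s$ from below $t_0$ to above $t_0$, in increments smaller than $\eta$. This proves the claim.

Now let $a$ be a vector of positive integers and $b$ a non-integer, and put $Z_0=\{z\in\mathbb Z^d:a\cdot z<b\}$. Let $Z$ be obtained by deleting a finite nonempty set from $Z_0$. Define its *cost* by
$$\kappa=\lambda\{y\in[Z_0\setminus Z]:a\cdot y<b\}.$$
Suppose that $\Lambda\le C\log n$ with $C\kappa<\theta$. Fix $\kappa'>\kappa$ with $C\kappa'<\theta$, and fix a positive integer $R$.

Apply (5) with $\nu_0=a/|a|$ and $t_0=-b/|a|$, and consider the windows $x+s[-R,R]^d$. For small $\eta$, (2) gives three facts in each window:

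- cells outside $Z_0$ miss $\alpha$;
- cells of $Z_0$ have $v$ bounded away from zero;
- the cells of $Z_0\setminus Z$ have total $v$ at most $\kappa'$.

In the Poisson model, the occupied cells of the window are thus exactly those of $Z$ with probability at least $(1-o(1))n^{-C\kappa'}$. A fixed proportion of the windows can be chosen pairwise disjoint. This gives $n^{\theta-o(1)}$ independent trials, and the second lemma follows.

**Lemma 2.** *Let $Z$ have cost $\kappa$, and let $\Lambda\le C\log n$ with $C<\theta/\kappa$. For every fixed $R$, the number of disjoint windows $x+s[-R,R]^d$ that show the pattern $Z$ tends to infinity in probability.*

## 3. Topological consistency of s-shape based estimators

### 3.1. The threshold

Let $k\in\{1,3\}$. Let $B$ be a block of $k\times\cdots\times k$ cells within distance $O(s)$ of a vertex $p$ with $|\rho(p)|\le r$. We first show that
$$\big(B+ks\,\mathbf e(p)\big)\cap\alpha\ne\emptyset\quad\Longrightarrow\quad v(B)\ge k^d/d!-O(s). \tag{6}$$
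Reflect and permute the axes so that $\nu=\nabla\rho(p)$ has nonnegative coordinates and $\mathbf e(p)=\mathbf e_1$. Use cell units with $B=[0,k]^d$. By (2) and the hypothesis, $\alpha$ locally contains $\{\nu\cdot y\le k\nu_1-O(s)\}$. Since $\nu_i\le\nu_1$ for all $i$, the half-space $\{\nu\cdot y\le k\nu_1\}$ contains the simplex $\{y\ge0:\sum y_i\le k\}$. That simplex has volume $k^d/d!$, which proves (6).

Suppose that $k^d\Lambda\ge(1+\varepsilon)c_d\log n$. Choose $\varepsilon'>0$ with $(1+\varepsilon)(1-\varepsilon')>1$. By (3), the expected number of empty blocks with $v(B)\ge(1-\varepsilon')k^d/d!$ is at most
$$O(n^\theta)\,n^{-(1+\varepsilon)(1-\varepsilon')\theta+o(1)}+O(n)\,n^{-(1+\varepsilon)c_d+o(1)}=o(1). \tag{7}$$
The first term counts blocks meeting $\partial\alpha$, and the second counts blocks inside $\alpha$. Assume from now on that no such block is empty.

If $k=1$, then (6) shows that the occupied cells are inward closed at any fixed range.

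If $k=3$, the same holds for their dilation. Indeed, let $Q$ belong to the dilation, and let $B$ be the block centred at $Q-s\mathbf e(p)$. The block centred at $Q$ has an occupied cell, which lies in $B$ or in $B+3s\mathbf e(p)$. In the second case (6) applies, so $B$ is nonempty in both cases.

Subsequent dilations and erosions leave the set inward closed at range $0$. The resulting union of cells agrees with $\alpha$ outside an $O(s)$ neighbourhood of $\partial\alpha$. By Lemma 1,
$$H^\psi\text{ is topologically consistent if }\Lambda\ge(1+\varepsilon)k^{-d}c_d\log n. \tag{8}$$
Here $k=1$ is allowed for every filter, including the empty one, and $k=3$ is allowed if the filter begins with a dilation.

For the converse, take $a=\mathbf 1$, $b=1+\eta$ and $Z=Z_0\setminus\{0\}$ in Lemma 2, with $\eta>0$ small. The cost is at most $(1+\eta)^d/d!$. All the cells $\pm\mathbf e_i$ belong to $Z$. Each occurrence of the pattern therefore gives a *hole*, that is, a bounded component of the complement of $H$. By Alexander duality, the number of holes is the Betti number $\beta_{d-1}(H)$. We have proved the following.

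**Theorem 2.** *Assume (1), and let $\varepsilon>0$. If $\Lambda\ge(1+\varepsilon)c_d\log n$, then $H$ is topologically consistent. If $\Lambda\le(1-\varepsilon)c_d\log n$, then $\beta_{d-1}(H)\to\infty$ in probability.*

### 3.2. The critical window

Let $d\ge3$. Let $\mathcal D$ be the set of boundary points whose normal has the form $(\pm1,\dots,\pm1)/\sqrt d$. Assume that the Gauss–Kronecker curvature $\mathcal K$ is nonzero on $\mathcal D$. Then $\mathcal D$ is finite, by the inverse function theorem and compactness. By Sard's theorem, the assumption holds for almost every rotation of any given region. Suppose that, for a real constant $\zeta$,
$$\mu:=\Lambda/d!=\theta\log n-(d^2+\theta)\log\log n+\zeta+o(1). \tag{9}$$
A *one-cell hole* is an empty cell whose $2d$ facet neighbours are all occupied. Let $N_n$ be the number of one-cell holes.

#### 3.2.1. One-cell holes are the only defects

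Fix a small $\varepsilon>0$. Let $G$ be the event that every cell with $v\ge(1+\varepsilon)/d!$ is occupied. As in (7), $P(G)\to1$; for interior cells this uses $c_d>1$. We work on $G$.

Suppose that a cell $Q$ with vertex $p$ is empty, while $Q+s\mathbf e(p)$ is occupied. Reflect the axes so that $\nabla\rho(p)\ge0$, and use cell units with $Q=[0,1]^d$. As in the proof of (6), $\alpha$ is locally within $O(s)$ of $\{a\cdot y\le1\}$ for some $a\in[0,1]^d$.

The continuous function $a\mapsto\lambda\{y\in[0,1]^d:a\cdot y\le1\}$ attains its minimum $1/d!$ on $[0,1]^d$ only at $a=\mathbf 1$. Since $v(Q)<(1+\varepsilon)/d!$, we can force $a$ to be as close to $\mathbf 1$ as we wish by taking $\varepsilon$ small. Then all coordinates of $\nabla\rho$ are positive near $Q$. Moreover, among the cells $z\in\{-1,0,1\}^d$, those with $\sum z_i\le-1$ are occupied, and those with $\sum z_i\ge2$ miss $\alpha$.

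Every irregular vertex $p$ belongs to such a cell $Q$, since the direction $\mathbf e(p)$ fails in Definition 3. The faces with top $p$ all lie in the cell $p-\mathbf 1$.

- If $p\ne\mathbf 1$, that cell is occupied, so $p$ is in fact regular.
- If $p=\mathbf 1$, the occupied cells containing $p$ are among $\mathbf e_1,\dots,\mathbf e_d$. If some cell $\mathbf e_j$ is empty, then $p$ is regular with direction $\mathbf e_j$.

Hence every irregular vertex is the top of a one-cell hole.

Every one-cell hole has the local form just described. Filling it adds a single $d$-dimensional face and makes its top regular. By Lemma 1, filling all one-cell holes gives a set homotopy equivalent to $\alpha$. In particular, the Euler characteristics satisfy $\chi(H)=\chi(\alpha)-(-1)^dN_n$. Thus, on $G$,
$$H\simeq\alpha\iff N_n=0. \tag{10}$$

#### 3.2.2. The expected number of holes

Fix $x^*\in\mathcal D$, and reflect the axes so that its normal is $\mathbf 1/\sqrt d$. Near $x^*$ write $\alpha=\{x_d\le g(x')\}$, where $x'\in\mathbb R^{d-1}$. The map $\omega=-\nabla g$ is a local $C^1$ diffeomorphism. At $x^*$ it takes the value $(1,\dots,1)$, and its Jacobian has absolute value $d^{(d+1)/2}|\mathcal K(x^*)|$.

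For a grid vertex $x$ near $x^*$, put
$$t=\frac{g(x')-x_d}{s},\qquad u_i=\frac{t}{\omega_i(x')}-1\quad(i<d),\qquad u_d=t-1 .$$
Call $x$ a *candidate* if $\|u\|_\infty\le\eta$, where $\eta$ is small and fixed. In cell units at a candidate, $\alpha$ is within $O(s)$ of $\{\sum y_i/(1+u_i)\le1\}$.

Let $I_x$ indicate that the cell $0$ is empty and the cells $\mathbf e_1,\dots,\mathbf e_d$ are occupied. Choose $\varepsilon$ small after choosing $\eta$. On $G$, every one-cell hole then arises from a candidate, and the cells $-\mathbf e_i$ of every candidate are occupied. So $N_n=\sum I_x$ on $G$, where the sum runs over the candidates at all points of $\mathcal D$. We study this sum in the Poisson model.

Define
$$\Pi=\prod_{i=1}^d(1+u_i),\qquad T_i=\Pi\Big(\frac{\max(u_i,0)}{1+u_i}\Big)^d,\qquad T_0=\Pi-\sum_{i=1}^dT_i .$$
The simplex cut from the positive orthant has volume $\Pi/d!$, and its tip in the cell $\mathbf e_i$ has volume $T_i/d!$. The cells $0$ and $\mathbf e_i$ therefore have mean counts $\mu(T_0+O(s))$ and $\mu(T_i+O(s))$. Put
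$$f(u)=h(u)\,e^{-\mu(T_0-1)}\prod_{i=1}^d\big(1-e^{-\mu T_i}\big).$$
Here $h$ is a fixed Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $\|u\|_\infty\le\eta/2$ and to $0$ for $\|u\|_\infty\ge\eta$.

The function $f$ vanishes outside $[0,\eta]^d$. On that cube, $T_0\ge1+\frac12\sum u_i$ and $T_i\le2u_i^d$. Consequently $0\le f\le1$, the Lipschitz constant of $f$ is $O(\mu)$, and the cutoff changes its value by at most $e^{-\mu\eta/4}$.

If some $u_i<-Cs$, with $C$ a large constant, then the cell $\mathbf e_i$ misses $\alpha$ and $I_x=0$. Otherwise the cell $0$ has mean count at least $\mu(1-O(s))$. In both cases, for some fixed $\gamma>0$,
$$EI_x=e^{-\mu}\big(f(u(x))+O(s^\gamma)\big). \tag{11}$$

The function $f$ is concentrated on a layer much thinner than a cell. Replacing its sum by an integral therefore requires equidistribution. We show that
$$s^{d-1}\sum_xf(u(x))=\iint f\,dt\,dx'+O(\mu s^{1/12}). \tag{12}$$

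Regard $f$ as a function of $(x',t)$, and let $\Phi(x',\tau)=\sum_{j\in\mathbb Z}f(x',\tau+j)$. This function is bounded, $O(\mu)$-Lipschitz, and $1$-periodic in $\tau$. The grid column over $x'$ contributes $\Phi(x',(g(x')-o)/s)$, where $o$ is the vertical offset of the grid.

Group the columns into rows $x'_0+js\mathbf e_1$, with $0\le j<M=\lfloor s^{-1/3}\rfloor$. Along a row, the second argument of $\Phi$ is $\tau_0-j\omega_1(x_0')+O(s^{1/3})$ for some $\tau_0$. By Dirichlet's theorem, $\omega_1(x'_0)$ is within $1/(q\sqrt M)$ of a reduced fraction with denominator $q\le\sqrt M$. Modulo $1$, any $q$ consecutive values of $\tau_0-j\omega_1(x'_0)$ are then within $1/q$ of $q$ equally spaced points. The average over the row is thus
$$\int_0^1\Phi(x'_0,\tau)\,d\tau+O\big(\mu(q^{-1}+M^{-1/2}+s^{1/3})\big).$$
This is accurate enough for (12) when $q>M^{1/4}$.

For the other rows, $\omega_1(x'_0)$ lies in a union of $O(M^{1/2})$ intervals of total length $O(M^{-1/4})$. Over the base of a row, $\omega_1$ varies by only $O(Ms)=O(M^{-2})$. Since $\omega$ is a diffeomorphism, the bases of these rows have total measure $O(M^{-1/4})$. This proves (12).

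Now change variables from $(x',t)$ to $u$. The Jacobian factor is continuous and equals $d^{-(d+1)/2}/|\mathcal K(x^*)|$ at $u=0$. For $\xi$ in the positive orthant,
$$\mu^{d(d-1)}f(\xi/\mu)\to\prod_i\xi_i^de^{-\xi_i},$$
and the left side is dominated by $\prod_i2\xi_i^de^{-\xi_i/2}$. The limit has integral $(d!)^d$.

The error terms in (11) and (12) are smaller than any power of $1/\mu$. Summing over $\mathcal D$ therefore gives
$$E\sum_xI_x\sim s^{1-d}e^{-\mu}\mu^{-d^2}\,\frac{(d!)^d}{d^{(d+1)/2}}\sum_{x^*\in\mathcal D}\frac1{|\mathcal K(x^*)|}.$$
Since $s^{1-d}=\big(n/(d!\,\lambda(\alpha)\mu)\big)^\theta$, condition (9) shows that this tends to $A(\alpha)e^{-\zeta}$, where
$$A(\alpha)=\frac{(d!)^{d-\theta}}{\theta^{\,d^2+\theta}\;d^{(d+1)/2}\;\lambda(\alpha)^\theta}\sum_{x^*\in\mathcal D}\frac1{|\mathcal K(x^*)|}. \tag{13}$$

#### 3.2.3. The limit law

Each $I_x$ is independent of the family of indicators outside a set $\Gamma_x\ni x$ of bounded size. By the Chen–Stein bound [15], the total variation distance between $\sum I_x$ and a Poisson variable of the same mean is at most a constant times
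$$\sum_x\sum_{\tilde x\in\Gamma_x}EI_x\,EI_{\tilde x}+\sum_x\sum_{\tilde x\in\Gamma_x\setminus\{x\}}E(I_xI_{\tilde x}).$$
Every term is $O(e^{-2\mu})$. In the second sum, this is because two distinct cells must be empty, each with mean count at least $\mu(1-O(s))$. The bound is thus $O(s^{1-d}e^{-2\mu})=o(1)$. Together with (10), this gives the limit law.

**Theorem 3.** *Let $d\ge3$, let $\mathcal K\ne0$ on $\mathcal D$, and assume (9). Then $N_n$ converges in distribution to a Poisson variable of mean $A(\alpha)e^{-\zeta}$, with $A(\alpha)$ given by (13). With high probability, filling these $N_n$ cells makes $H$ homotopy equivalent to $\alpha$. Moreover,*
$$P(H\simeq\alpha)\to\exp\big(-A(\alpha)e^{-\zeta}\big).$$

### 3.3. The smoothed versions of the s-shape

Fix a filter $\psi$ of length $L$ and width $w$. We construct a pattern of very small cost whose image under $\psi$ has a topological defect.

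Let $U=\{0,1,2\}^d$. Up to translation, which does not affect topology, dilation and erosion are the maps
$$\mathsf DZ=\{z-u:z\in Z,\ u\in U\},\qquad \mathsf EZ=\{z:z-U\subset Z\}.$$
Put $m_j=2(\sigma_L-\sigma_j)$. A dilation lowers $m_j$ by $2$, an erosion raises it by $2$, and $m_L=0$. Let $m_-\le0\le m_+$ be the least and greatest of the $m_j$, so that $w=m_+-m_-+1$.

#### 3.3.1. A pattern that passes through the filter

Consider the binary tree on $\{1,\dots,2d+1\}$ in which each $i\le d$ has left child $2i$ and right child $2i+1$. Its internal nodes are the $d$ coordinates. For a leaf $\ell$, let $M_\ell$ and $P_\ell$ be the sets of nodes at which the path from the root to $\ell$ turns left and right, respectively. Labels at least halve at each step towards the root, so
$$\sum_{i\in M_\ell\cup P_\ell}i\le2d-1. \tag{14}$$

Take $a=(1,2,\dots,d)$, $b=(m_++1)(2d-1)+\tfrac12$ and $Z_0=\{z:a\cdot z<b\}$. For $m_-\le m\le m_+$, define subsets of $\mathbb Z^d$ as follows. For an odd leaf $\ell$,
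$$A_\ell(m)=\{z:\ m<z_i\le m_++1\ \ (i\in P_\ell),\quad z_i\le0\ \ (i\notin P_\ell)\}.$$
For an even leaf $\ell$,
$$B_\ell(m)=\{z:\ m_-\le z_i\le m\ \ (i\in M_\ell),\quad z_i\ge1\ \ (i\in P_\ell),\quad z_i\ge0\ \text{ otherwise}\}.$$
Say that $Z$ has *type $m$* if the following three conditions hold.

(a) $Z\subset Z_0$, and $Z_0\setminus Z$ is finite.

(b) If $z\in Z$ and $z_i\ne m+1$, then $z-\mathbf e_i\in Z$.

(c) $Z$ contains every $A_\ell(m)$ and is disjoint from every $B_\ell(m)$.

Our input pattern is
$$Z^*=Z_0\setminus\bigcup_{\ell\text{ even}}B_\ell(m_0).$$
It has type $m_0$. Conditions (a) and (b) follow directly from the definitions, and $A_\ell(m_0)\subset Z_0$ follows from (14). It remains to check that $A_\ell(m_0)$ and $B_{\ell'}(m_0)$ are disjoint. Let $i$ be the node at which the paths to $\ell$ and $\ell'$ separate. If $i\in P_\ell\cap M_{\ell'}$, the two sets require $z_i>m_0$ and $z_i\le m_0$. If $i\in M_\ell\cap P_{\ell'}$, they require $z_i\le0$ and $z_i\ge1$.

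Next let $m_-+2\le m\le m_+$. We check that $\mathsf D$ takes type $m$ to type $m-2$, and that $\mathsf E$ takes type $m-2$ to type $m$.

Both maps are local and increasing, and both fix $Z_0$. This gives (a). Condition (c) follows from the Minkowski sum identities
$$A_\ell(m)+(-U)=A_\ell(m-2),\qquad B_\ell(m-2)+U=B_\ell(m).$$

For (b) under $\mathsf D$, let $z+u\in Z$ with $u\in U$ and $z_i\ne m-1$. If $u_i<2$, then $(z-\mathbf e_i)+(u+\mathbf e_i)\in Z$. If $u_i=2$, then $(z+u)_i\neq m+1$, so $(z-\mathbf e_i)+u\in Z$. In either case $z-\mathbf e_i\in\mathsf DZ$.

For (b) under $\mathsf E$, let $z-U\subset Z$ with $z_i\ne m+1$, and take $u\in U$. If $u_i<2$, then $z-\mathbf e_i-u\in z-U$. If $u_i=2$, then $(z-u)_i\ne m-1$, so $z-u-\mathbf e_i\in Z$. Hence $z-\mathbf e_i\in\mathsf EZ$.

It follows that the output $Z$ of the filter on $Z^*$ has type $m_L=0$.

#### 3.3.2. The topology of the output

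Choose a cube $\mathcal C=[-R,R]^d$, with $R\ge2$, so large that $Z$ agrees with $Z_0$ on all cells meeting $\partial\mathcal C$, that $-R\mathbf 1\in[Z]$, and that $R\mathbf 1\notin[Z]$. Put $Y=[Z]\cap\mathcal C$. Group the faces of $Y$ by their coordinatewise largest vertex $p$.

Unless $p$ is $\mathbf 1$ or $-R\mathbf 1$, the faces in its group are paired as in (4) along some $\mathbf e_i$. For $p$ in the interior of $\mathcal C$, choose $i$ with $p_i\ne1$ and use (b). For $p\in\partial\mathcal C$, choose any $i$ with $p_i>-R$ and use the agreement with $Z_0$. Paired faces cancel in the Euler characteristic, so
$$\chi(Y)=1+\sum_{J\subset\{1,\dots,d\}}(-1)^{d-|J|}\varphi(J). \tag{15}$$
Here $\varphi(J)$ indicates that the face $\{y\in[0,1]^d:y_i=1\text{ for }i\in J\}$ lies in $Y$. Equivalently, $\mathbf e_I\in Z$ for some $I\subset J$.

We claim that $\varphi(J)=1$ exactly when $J\supset P_\ell$ for some odd leaf $\ell$. One direction holds because $\mathbf e_{P_\ell}\in A_\ell(0)\subset Z$. For the other, let $\mathbf e_I\in Z$, and descend the tree, turning right exactly at the nodes of $I$. The leaf $\ell$ that is reached satisfies $P_\ell\subset I$ and $M_\ell\cap I=\emptyset$. It must be odd, since otherwise $\mathbf e_I\in B_\ell(0)$.

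Define polynomials in $\xi_1,\dots,\xi_d$ by setting $\varphi_\ell=1$ at odd leaves, $\varphi_\ell=0$ at even leaves, and
$$\varphi_i=\varphi_{2i}+\xi_i\,\varphi_{2i+1}\,(1-\varphi_{2i})\qquad(i\le d).$$
On Boolean inputs this is $\varphi_{2i}\vee(\xi_i\wedge\varphi_{2i+1})$, so $\varphi(J)=\varphi_1(\mathbf e_J)$. The two subtrees of a node use disjoint variables, so all these polynomials are multilinear.

By induction, the product of all variables in the subtree of $i$ has coefficient $\pm1$ in $\varphi_i$. Indeed, only the second summand contains $\xi_i$. Each of its factors $\varphi_{2i+1}$ and $1-\varphi_{2i}$ is the constant $1$ if the child is a leaf, and has top coefficient $\pm1$ otherwise.

By Möbius inversion, the sum in (15) is the coefficient of $\xi_1\cdots\xi_d$ in $\varphi_1$. Hence $\chi(Y)\in\{0,2\}$. Write $\beta$ for the sum of the rational Betti numbers. Since $Y$ is nonempty, $\beta(Y)\ge2$.

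On the other hand, $Y\cap\partial\mathcal C$ collapses to the point $-R\mathbf 1$. To see this, consider any other of its vertices $p$.

- If $|p_i|<R$ for some $i$, pair along $\mathbf e_i$. This pairing stays within $\partial\mathcal C$.
- Otherwise $p$ is a corner with $p_i=R$ and $p_j=-R$ for some $i,j$. All faces in its group lie in $\{y_j=-R\}$, and we again pair along $\mathbf e_i$.

Suppose now that $H^\psi$ meets $k$ disjoint cubes in copies of $Y$. Let $Y'$ be the union of these copies, and let $Y''$ be the part of $H^\psi$ outside the open cubes. Their intersection consists of $k$ contractible pieces. The Mayer–Vietoris sequence gives
$$\beta(H^\psi)\ge\beta(Y')+\beta(Y'')-\beta(Y'\cap Y'')\ge2k-k=k. \tag{16}$$
Thus the defects cannot be cancelled by anything outside the cubes.

#### 3.3.3. The cost of the input

The cells of $B_\ell(m_0)$ lie in the orthant $\{y\ge q\}$, where $q=m_-\mathbf e_{M_\ell}$. By (14),
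$$b-a\cdot q\le w(2d-1)+\tfrac12\le2dw.$$
The part of this orthant with $a\cdot y<b$ is a simplex of volume at most
$$\frac{(2dw)^d}{d!\,\prod_i a_i}=\frac{(2dw)^d}{(d!)^2}<\frac{(2ew)^d}{d!}.$$
There are $\lceil d/2\rceil\le d-1$ even leaves. The cost of $Z^*$ is therefore less than $(d-1)(2ew)^d/d!$.

Apply Lemma 2 to $Z^*$, with $C=(d-1)!/(2ew)^d$ and with windows of half-side $R+2L+1$. Every window showing $Z^*$ produces a copy of $Y$ in the output. Combining this with (16), and recalling (8), we obtain the next theorem.

**Theorem 4.** *Assume (1), and let $\psi$ be a filter of width $w$. If*
$$\Lambda\le\frac{(d-1)!}{(2ew)^d}\,\log n,$$
*then the sum of the Betti numbers of $H^\psi$ tends to infinity in probability. Conversely, $H^\psi$ is topologically consistent if $\Lambda\ge(1+\varepsilon)c_d\log n$ for some $\varepsilon>0$. If $\psi$ begins with a dilation, then $\Lambda\ge(1+\varepsilon)3^{-d}c_d\log n$ suffices.*

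The theorem is easiest to read in terms of the cell side. The critical side for the unsmoothed s-shape is
$$s_n^*=\big(c_d\,\lambda(\alpha)\log n/n\big)^{1/d},$$
and $c_d^{1/d}\sim d/e$ as $d\to\infty$. The closing and the clopen transform both succeed at side $(1+\varepsilon)s_n^*/3$. Since $d-1\le(4/e)^d$, every filter of width $w$ fails at side $s_n^*/(8w)$, in every dimension.

### 3.4. Error rate

Let $d_{\mathrm H}$ denote Hausdorff distance. Every point of $H$ is within $s\sqrt d$ of $\alpha$. Every point of $\alpha$ is within $s\sqrt d$ of a point with $\rho\le-s\sqrt d$, whose cell lies inside $\alpha$. Hence $d_{\mathrm H}(H,\alpha)\le s\sqrt d$ whenever all cells inside $\alpha$ are occupied.

For a lower bound, apply (5) with $\nu_0=\mathbf 1/\sqrt d$ and $t_0=-2\eta$. The cell $x+s[0,1]^d$ has $v$ bounded away from zero, so it is occupied with high probability. Its corner $x+s\mathbf 1$ is at distance $(\sqrt d-O(\eta))s$ from $\alpha$. Finally, by Theorem 2, topological consistency forces $s\ge(1-\eta)s_n^*$ with high probability. Since $\eta$ is arbitrary, we have the exact limit on accuracy.

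**Theorem 5.** *Assume (1), and let $\varepsilon>0$. If $H$ is topologically consistent, then $d_{\mathrm H}(H,\alpha)\ge(1-\varepsilon)\sqrt d\,s_n^*$ with high probability. The choice $s=(1+\varepsilon)s_n^*$ is topologically consistent and gives $d_{\mathrm H}(H,\alpha)\le(1+\varepsilon)\sqrt d\,s_n^*$ with high probability.*

The same order is attained without knowing $\lambda(\alpha)$. Since $V_n\to\lambda(W)\ge\lambda(\alpha)$, Theorem 2 applies to the data-driven side $s=\big(2c_dV_n\log n/n\big)^{1/d}$.

## 4. Selecting cells by their counts

The s-shape records only whether each count is positive. Let $\widehat H$ instead be the union of the cells whose count is at least half the largest count.

Suppose that $\Lambda\ge150\,d\log n$, and put $\eta=1/(7\sqrt d)$. By (3) and Bernstein's inequality, for large $n$ the count of a cell $Q$ differs from $\Lambda v(Q)$ by more than $\eta\Lambda$ with probability at most
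$$2e^{-\eta^2\Lambda/3}\le2n^{-150/147}.$$
With high probability, no cell has such a deviation. The selection level is then $\vartheta\Lambda$ with $|\vartheta-\frac12|\le\eta/2$. All cells inside $\alpha$ are kept, and no cell missing $\alpha$ is kept.

It remains to show that the kept cells are inward closed at range $0$. Suppose that a cell $Q\ni p$ is kept, while $Q'=Q-s\mathbf e(p)$ is not. Then
$$v(Q)\ge\vartheta-\eta,\qquad v(Q')\le\vartheta+\eta. \tag{17}$$
Let $a=\nabla\rho(p)/\|\nabla\rho(p)\|_\infty$. Let $\Psi$ be the distribution function of $\sum a_iU_i$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. By (2), for some $t$,
$$v(Q)=\Psi(t)+O(s),\qquad v(Q')=\Psi(t+1)+O(s).$$
Since $3\eta/2<1/6$, it follows from (17) that $\frac13\le\Psi\le\frac23$ on $[t,t+1]$.

The density $\Psi'$ is symmetric and log-concave, so it is nonincreasing in $|x|$. Its variance $\sigma^2$ is at most $d/12$. For $x\in[t,t+1]$, the mass to the right of $|x|$ is at least $1/3$. By Chebyshev's inequality and symmetry, the mass to the right of $2\sigma$ is at most $1/8$. Therefore
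$$\Psi'(x)\ge\frac{1/3-1/8}{2\sigma}>\frac1{3\sqrt d}.$$
This gives $v(Q')-v(Q)\ge1/(3\sqrt d)-O(s)>2\eta$, which contradicts (17). Lemma 1 now applies.

**Theorem 6.** *If $s\to0$ and $\Lambda\ge150\,d\log n$, then $\widehat H$ is topologically consistent.*

## 5. Summary and discussion

For uniform samples from smooth regions, the polynomial number of points per cell used in [1] can be reduced to $(1+\varepsilon)(d-1)(d-1)!\log n$ without losing the homotopy type, and the constant cannot be lowered. For $d\ge3$ and generic curvature, the last defects are single empty cells near the boundary points with diagonal normals. A fixed filter made of cubic dilations and erosions gains at most a factor exponential in $d$ in the number of points per cell. The grid itself does not force the factorial, since selection by counts needs only $O(d\log n)$ points per cell.

All these statements are asymptotic in $n$ for fixed $d$, and the second term of (9) indicates slow convergence. We have not treated noise, non-uniform densities, or the later members of the s-shape spectrum of [1], whose grids depend on more than the bounding box. The exact constants for the smoothed estimators also remain open. For the closing, Theorem 4 leaves the range between $(d-1)!/(6e)^d$ and $(d-1)(d-1)!/3^d$, and the lower end is informative only in high dimensions.
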